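\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\BA}{\bs{A}}
\newcommand{\BB}{\bs{B}}
\newcommand{\BF}{\bs{F}}
\newcommand{\BI}{\bs{I}}
\newcommand{\BL}{\bs{L}}
\newcommand{\BP}{\bs{P}}
\newcommand{\BQ}{\bs{Q}}
\newcommand{\BR}{\bs{R}}
\newcommand{\BS}{\bs{S}}
\newcommand{\BT}{\bs{T}}
\newcommand{\BU}{\bs{U}}
\newcommand{\BV}{\bs{V}}
\newcommand{\BW}{\bs{W}}
\newcommand{\BPi}{\bs{\Pi}}
\newcommand{\Ba}{\bs{a}}
\newcommand{\Bb}{\bs{b}}
\newcommand{\Bc}{\bs{c}}
\newcommand{\Bf}{\bs{f}}
\newcommand{\Bg}{\bs{g}}
\newcommand{\Bh}{\bs{h}}
\newcommand{\Bu}{\bs{u}}
\newcommand{\Bx}{\bs{x}}
\newcommand{\By}{\bs{y}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
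\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\diag}{diag}

\title{Stability of Graph Scattering via Self-Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zou and Lerman that the graph scattering transform is stable to graph manipulations. A single induction compares two networks of infinite depth, and a single identity handles perturbations of both the eigenpairs and the edge weights. The constants are explicit, no eigenvalue gap is needed, and energy decay is assumed on only one of the two graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

The graph underlying a dataset is rarely known exactly, so features computed from it should change little when it is perturbed. Zou and Lerman \cite{ZL} proved a guarantee of this kind for a network that combines Mallat's scattering transform \cite{Mal} with the spectral graph wavelets of Hammond et al.~\cite{HVG}. They consider a graph with $N$ vertices and a signal whose scattering energy beyond depth $M$ is a fraction $O(1/N)$ of the total. If the Laplacian eigenpairs move by $O(1/N)$, or the weights by $O(1/N^2)$, then the features have relative error $O(N^{-1/2})$. Their proof splits each filter difference into three terms, solves a recursion involving three sequences, and estimates the deep layers separately. The statement on weights is then derived from Weyl's inequality and the Davis--Kahan theorem, which brings in an eigenvalue gap.

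Several other works estimate such errors layer by layer. In the Euclidean setting, Mallat \cite{Mal} combines nonexpansiveness with telescoping and pays the sum of the norms of all propagated layers. Gama et al.~\cite{GRB} bound the error in the $k$-th layer of a diffusion scattering network linearly in $k$. Further filters and perturbation models are treated in \cite{GBR,PTG}. The closest result is due to Koke and Kutyniok \cite[Section 4]{KK}. For Lipschitz filters and depth $M$, they bound the error by the Frobenius distance between the Laplacians, with a factor of order $2^{M/2}$ for tight frames. Together with a tail estimate, this already removes the gap from the statement on weights. It does not give the statement on eigenpairs, whose hypothesis does not control that distance.

The proof in this paper uses the self-similarity of the infinite network: deleting its first layer leaves copies of the same network. This yields, in a few lines, the inequality
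\[
\norm{\BS\Bf-\tilde{\BS}\Bg}\le \norm{\Bf-\Bg}+M\eps\norm{\Bf}+2\tau_M(\Bf),
\]
where $\BS$ and $\tilde{\BS}$ are the two transforms, $\eps$ is the distance between their filter banks, and $\tau_M(\Bf)$ is the norm of the features of order at least $M$. The simplification lies in this choice of induction hypothesis. Since it allows two inputs and contains the tail, there is no truncation, no recursion to solve and no sum of errors over layers. Nonexpansiveness of $\BS$ comes out as a special case. The remaining ingredients are known, and we prove them in full. They are energy preservation \cite{ZL} and the standard computation showing that Lipschitz functions of matrices are Lipschitz in the Frobenius norm (see \cite{Kit}, and \cite{KK} for the application to scattering). We stop that computation one step early, where it covers both kinds of perturbation.

Section \ref{sec:network} fixes the notation and Section \ref{sec:energy} proves energy preservation. Section \ref{sec:perm} recovers the permutation invariance bound of \cite{ZL} as a by-product. Section \ref{sec:stability} states and proves the stability theorem. Section \ref{sec:constant} shows by examples that its constant has to depend on the scale and on $M$. The proof of stability uses nothing from Sections \ref{sec:perm} and \ref{sec:constant}.

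\section{The graph scattering network}\label{sec:network}

We recall the filters of \cite{HVG,ZL} in Section \ref{sec:wavelets} and the network of \cite{ZL} in Section \ref{sec:scattering}.

\subsection{Graph wavelets}\label{sec:wavelets}

As in \cite{ZL}, a \emph{simple graph} is weighted, undirected, connected and loopless. Let $G$ be such a graph, with $N\ge2$ vertices and weight matrix $\BW$. Its Laplacian $\BL$ has off-diagonal entries $-\BW(n,m)$ and zero row sums. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ be the eigenvalues of $\BL$, with orthonormal eigenvectors $\Bu_0=N^{-1/2}(1,\dots,1)^*,\Bu_1,\dots,\Bu_{N-1}$. We write $\BPi=\BI-\Bu_0\Bu_0^*$. The symbol $\norm{\cdot}$ denotes the $\ell^2$-norm of a vector or of a family of vectors, and the operator norm of a linear map. The Frobenius norm is $\norm{\cdot}_\F$.

Fix an integer $J$, a scaling function $\phi$ and a wavelet $\psi$, and set
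\[
h_{-J}(\omega)=\hat\phi(2^J\omega),\qquad h_j(\omega)=\hat\psi(2^{-j}\omega)\quad (j>-J),\qquad \Bh(\omega)=(h_j(\omega))_{j\ge -J}.
\]
The standing assumption of \cite{ZL} is
\begin{equation}\label{eq:LP}
\norm{\Bh(\omega)}=1\qquad\text{for all }\omega\ge0.
\end{equation}
The filters are $\BQ_j=\sum_l h_j(\lambda_l)\Bu_l\Bu_l^*$. By \eqref{eq:LP}, the filter bank $\BQ\Bf=(\BQ_j\Bf)_{j\ge-J}$ is a linear isometry defined on $\CC^N$. At $\omega=0$, \eqref{eq:LP} forces $\hat\psi(0)=0$ and $\abs{\hat\phi(0)}=1$. Hence
\begin{equation}\label{eq:mean}
\Bu_0^*\BQ_j\Bf=0\quad(j>-J)\qquad\text{and}\qquad \abs{\Bu_0^*\BQ_{-J}\Bf}=\abs{\Bu_0^*\Bf}.
\end{equation}

\subsection{Scattering and its self-similarity}\label{sec:scattering}

A path is a sequence $p=(j_1,\dots,j_m)$ of integers greater than $-J$, and $\abs p=m\ge0$ is its length. With the modulus taken entrywise, define
\[
\BU[\emptyset]\Bf=\Bf,\qquad \BU[j_1,\dots,j_m]\Bf=\bigl|\BQ_{j_m}\BU[j_1,\dots,j_{m-1}]\Bf\bigr|,\qquad \BS[p]\Bf=\BQ_{-J}\BU[p]\Bf.
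\]
The scattering transform is the family $\BS\Bf=(\BS[p]\Bf)_p$, indexed by all paths. Its tail at an integer depth $M\ge0$ is
\[
\tau_M(\Bf)=\Bigl(\sum_{\abs p\ge M}\norm{\BS[p]\Bf}^2\Bigr)^{1/2}.
\]
Sorting the nonempty paths by their first entry gives
\begin{equation}\label{eq:self}
\BS\Bf=\Bigl(\BQ_{-J}\Bf,\ \bigl(\BS\abs{\BQ_j\Bf}\bigr)_{j>-J}\Bigr)
\qquad\text{and}\qquad
\tau_{M+1}(\Bf)^2=\sum_{j>-J}\tau_M\bigl(\abs{\BQ_j\Bf}\bigr)^2.
\end{equation}
A matrix $\BF\in\CC^{N\times D}$ is transformed column by column, and $\norm{\BS\BF}_\F^2$ and $\tau_M(\BF)^2$ are the corresponding sums over its columns.

\section{Preservation of energy}\label{sec:energy}

The base case of our induction is the following result \cite[Theorem 3.1]{ZL}.

\begin{theorem}\label{thm:energy}
For every $\Bf\in\CC^N$, $\norm{\BS\Bf}=\norm{\Bf}$.
\end{theorem}

It rests on a positivity estimate, which is also taken from \cite{ZL}.

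\begin{proposition}\label{prop:pos}
For every $\Bf\in\CC^N$ and every nonempty path $p$, $\norm{\BU[p]\Bf}^2\le\frac N2\norm{\BS[p]\Bf}^2$.
\end{proposition}

To deduce the theorem we need no decay rate. It is enough that the terms of a convergent series tend to zero, as in Getter's argument for $\RR^d$ \cite{Get}.

\subsection{Proof of Proposition \ref{prop:pos}}

By \eqref{eq:mean}, $\BU[p]\Bf=\abs{\By}$, where the entries of $\By$ sum to zero. The modulus of each entry is thus at most the sum of the other moduli, so $\norm{\By}_\infty\le\frac12\norm{\By}_1$. Using \eqref{eq:mean} again,
\[
\norm{\By}^2\le\tfrac12\norm{\By}_1^2=\tfrac N2\abs{\Bu_0^*\BU[p]\Bf}^2\le\tfrac N2\norm{\BS[p]\Bf}^2.
\]

\subsection{Proof of Theorem \ref{thm:energy}}

Both $\BQ$ and the modulus preserve norms. Applying them $m\ge1$ times gives
\[
\norm{\Bf}^2=\sum_{\abs p<m}\norm{\BS[p]\Bf}^2+\sum_{\abs p=m}\norm{\BU[p]\Bf}^2.
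\]
In particular, $\sum_p\norm{\BS[p]\Bf}^2$ converges. By Proposition \ref{prop:pos}, the last sum in the display is at most $\frac N2\sum_{\abs p=m}\norm{\BS[p]\Bf}^2$, so it tends to zero as $m\to\infty$. This proves the theorem.

\section{Covariance and invariance to permutations}\label{sec:perm}

Section \ref{sec:energy} also gives \cite[Proposition 4.1 and Theorem 4.2]{ZL}. We follow the outline of the argument there.

\begin{theorem}\label{thm:perm}
Let $\BP$ be a permutation matrix and let $\BS'$ be the scattering transform of the graph with weights $\BP\BW\BP^*$. Then $\BS'[p]\BP\Bf=\BP\BS[p]\Bf$ for all $p$ and $\Bf$. If $\abs{\hat\phi(\omega)}\le C_\phi/\abs\omega$, then also
\[
\norm{\BS'\BP\Bf-\BS\Bf}\le C_\phi\,2^{-(J+1/2)}\lambda_1^{-1}\sqrt{N+2}\,\norm{\BP-\BI}\,\norm{\Bf}.
\]
\end{theorem}

Theorems \ref{thm:energy} and \ref{thm:perm} extend to matrices of signals by summing squares over the columns.

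\subsection{Proof of Theorem \ref{thm:perm}}

The relabeled graph has filters $\BP\BQ_j\BP^*$, and $\BP$ commutes with the modulus. This proves the first claim. Since $\BP\Bu_0=\Bu_0$, it follows that
\[
\BS'[p]\BP\Bf-\BS[p]\Bf=(\BP-\BI)\,\BPi\BQ_{-J}\,\BU[p]\Bf.
\]
Here $\norm{\BPi\BQ_{-J}}=\max_{l\ge1}\abs{\hat\phi(2^J\lambda_l)}\le C_\phi2^{-J}\lambda_1^{-1}$. Proposition \ref{prop:pos} and Theorem \ref{thm:energy} give $\sum_p\norm{\BU[p]\Bf}^2\le(1+N/2)\norm{\Bf}^2$, and the second claim follows.

\section{Stability to manipulations of the signal and the graph}\label{sec:stability}

Let $\tilde G$ be a second simple graph on the same $N$ vertices. Its objects are marked by a tilde, while $\tau_M$ always refers to $G$. The main theorem is the following. Part (a) is \cite[Theorem 5.3]{ZL} and part (b) contains \cite[Theorem 5.2]{ZL}.

\begin{theorem}\label{thm:main}
Let $\hat\phi$ and $\hat\psi$ be $C_1$-Lipschitz, and put $K=2^{J+1}C_1/\sqrt3$. Suppose that $\Bf\in\CC^N$ satisfies
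\begin{equation}\label{eq:decay}
\tau_M(\Bf)^2\le\frac{C_0}{N}\norm{\Bf}^2.
\end{equation}
Then
\[
\norm{\BS\Bf-\tilde{\BS}\Bf}\le\frac{M\kappa+2\sqrt{C_0}}{\sqrt N}\,\norm{\Bf}
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] For all $l$, $\abs{\lambda_l-\tilde\lambda_l}\le C_2/N$ and $\sin\angle(\Bu_l,\tilde{\Bu}_l)\le C_3/N$. Here $\kappa=(K^2C_2^2+4C_3^2)^{1/2}$.
\item[(b)] For all $n,m$, $\abs{\BW(n,m)-\tilde{\BW}(n,m)}\le C_\sharp/N^2$. Here $\kappa=KC_\sharp$.
\end{enumerate}
The statement remains true for matrices $\BF\in\CC^{N\times D}$ with the Frobenius norm.
\end{theorem}

The proof in \cite{ZL} uses \eqref{eq:decay} on both graphs. In case (b) it also requires $C_\sharp\le N\delta/2$, where $\delta>0$ is the smallest distance between two eigenvalues of $\BL$, and its constant involves $1/\delta$. In both cases the constant obtained there depends on $J$ and $M$, as ours does. The statements in \cite{ZL} leave the dependence on $J$ implicit, and in case (b) also the dependence on $M$. Section \ref{sec:constant} shows that neither can be removed.

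The theorem follows from a comparison inequality, which needs no regularity of the filters.

\begin{proposition}\label{prop:compare}
Let $\eps=\norm{\BQ-\tilde{\BQ}}$. For all $\Bf,\Bg\in\CC^N$ and all integers $M\ge0$,
\begin{equation}\label{eq:compare}
\norm{\BS\Bf-\tilde{\BS}\Bg}\le\norm{\Bf-\Bg}+M\eps\norm{\Bf}+2\tau_M(\Bf).
\end{equation}
\end{proposition}

Taking $\tilde G=G$ and $M\to\infty$ gives $\norm{\BS\Bf-\BS\Bg}\le\norm{\Bf-\Bg}$, which is the stability to signal manipulations of \cite[Proposition 5.1]{ZL}.

\subsection{Proof of Proposition \ref{prop:compare}}

We use induction on $M$. By Theorem \ref{thm:energy},
\[
\norm{\BS\Bf-\tilde{\BS}\Bg}\le\norm{\Bf}+\norm{\Bg}\le\norm{\Bf-\Bg}+2\norm{\Bf}=\norm{\Bf-\Bg}+2\tau_0(\Bf),
\]
which is the case $M=0$. Assume \eqref{eq:compare} for $M$ and all pairs of signals. By \eqref{eq:self}, $\BS\Bf-\tilde{\BS}\Bg$ consists of the block $\BQ_{-J}\Bf-\tilde{\BQ}_{-J}\Bg$ and, for each $j>-J$, a block of norm
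\[
\bigl\|\BS\abs{\BQ_j\Bf}-\tilde{\BS}\abs{\tilde{\BQ}_j\Bg}\bigr\|
\le\norm{\BQ_j\Bf-\tilde{\BQ}_j\Bg}+M\eps\norm{\BQ_j\Bf}+2\tau_M\bigl(\abs{\BQ_j\Bf}\bigr).
\]
Here we used the induction hypothesis and the fact that the modulus is $1$-Lipschitz. The triangle inequality in $\ell^2$ over $j$, together with \eqref{eq:self}, gives
\[
\norm{\BS\Bf-\tilde{\BS}\Bg}\le\norm{\BQ\Bf-\tilde{\BQ}\Bg}+M\eps\norm{\Bf}+2\tau_{M+1}(\Bf).
\]
Since $\tilde{\BQ}$ is an isometry, $\norm{\BQ\Bf-\tilde{\BQ}\Bg}\le\eps\norm{\Bf}+\norm{\Bf-\Bg}$. This completes the induction.

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:compare} with $\Bg=\Bf$, it suffices to show that $\eps^2\le\kappa^2/N$. This also covers matrices, by applying \eqref{eq:compare} to each column and using the triangle inequality in $\ell^2$.

We have $\Bu_k^*(\BQ_j-\tilde{\BQ}_j)\tilde{\Bu}_l=(h_j(\lambda_k)-h_j(\tilde\lambda_l))\,\Bu_k^*\tilde{\Bu}_l$. Both eigenbases are orthonormal, so
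\begin{equation}\label{eq:frob}
\eps^2\le\sum_{j\ge-J}\norm{\BQ_j-\tilde{\BQ}_j}_\F^2=\sum_{k,l}\norm{\Bh(\lambda_k)-\Bh(\tilde\lambda_l)}^2\,\abs{\Bu_k^*\tilde{\Bu}_l}^2.
\end{equation}
The map $\Bh$ is $K$-Lipschitz, because $\sum_{j\ge-J}(2^{-j}C_1)^2=K^2$.

In case (a), each of the $N$ terms with $k=l$ is at most $K^2C_2^2/N^2$. Since $\Bh$ takes values in the unit sphere, the other terms add up to at most
\[
4\sum_k\sum_{l\ne k}\abs{\Bu_k^*\tilde{\Bu}_l}^2=4\sum_k\sin^2\angle(\Bu_k,\tilde{\Bu}_k)\le\frac{4C_3^2}{N}.
\]

In case (b), the right-hand side of \eqref{eq:frob} is at most
\[
K^2\sum_{k,l}\abs{\lambda_k-\tilde\lambda_l}^2\abs{\Bu_k^*\tilde{\Bu}_l}^2=K^2\norm{\BL-\tilde{\BL}}_\F^2
\le K^2N\bigl((N-1)+(N-1)^2\bigr)\frac{C_\sharp^2}{N^4}\le\frac{K^2C_\sharp^2}{N},
\]
because each row of $\BL-\tilde{\BL}$ sums to zero and has $N-1$ off-diagonal entries of modulus at most $C_\sharp/N^2$. The theorem is proved.

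\section{Dependence of the constant on the scale and the depth}\label{sec:constant}

This section only justifies the form of the constant in Theorem \ref{thm:main}. In each example the parameters $C_0$, $C_1$ and $C_\sharp$ stay fixed, the additional hypotheses of \cite{ZL} hold, and the relative error does not tend to zero as $N\to\infty$.

Let $\theta$ be the even function that equals $0$ on $[0,5/4]$, equals $\pi/2$ on $[3/2,\infty)$ and is linear in between. Put $\hat\phi_0(\omega)=\cos\theta(\omega)$ and $\hat\psi_0(\omega)=\cos\theta(\omega)\sin\theta(2\omega)$. Then $\hat\psi_0(\omega)^2=\hat\phi_0(\omega)^2-\hat\phi_0(2\omega)^2$, so this Lipschitz pair satisfies \eqref{eq:LP} for every $J$. Moreover, $\hat\psi_0=1$ on $[3/4,5/4]$.

\subsection{The scale}

Use the pair $\phi_0,\psi_0$, and let $N=2^J\ge4$. Let $\BL_0$ be the Laplacian of two disjoint path graphs with $N/2$ vertices each. Choose the weights so that the nonzero eigenvalues are simple, at least $1$, and at least $1$ apart. Set
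\[
\BL=\BL_0+\frac{5}{4N}\BPi,\qquad\tilde{\BL}=\BL_0+\frac{3}{2N}\BPi.
\]
The eigenvectors agree, and (a) and (b) hold with $C_2=C_\sharp=1/4\le N\delta/2$. Let $\Bf$ be $1$ on one path graph and $-1$ on the other. It is an eigenvector of constant modulus, so its tail at depth $M=2$ vanishes on both graphs by \eqref{eq:mean}. However, $\BS[\emptyset]\Bf=\Bf$ and $\tilde{\BS}[\emptyset]\Bf=0$. The constant must therefore depend on $J$ in both cases.

\subsection{The depth}

Let $J=1$, let $N$ be large and put $\mu=5N$. All implied constants below are absolute. Take $\hat\phi(\omega)=\hat\phi_0(\omega/\mu)$ and $\hat\psi(\omega)=\chi(\omega)\hat\psi_0(\omega/\mu)$. Here $\chi$ is a $2\pi$-Lipschitz function of modulus one, equal to $1$ for $\abs{\omega-\mu}\le1/4$ and to $-1$ for $\abs{\omega-\mu}\ge3/4$. Then \eqref{eq:LP} holds and $C_1=O(1)$.

In $\RR^3$, let $\Ba=(1,1,0)^*/\sqrt2$, $\Bb=(1,-1,0)^*/\sqrt2$ and $\Bc=(0,0,1)^*$. Put $\BA=\Bb\Bc^*+\Bc\Bb^*$, which has eigenvalues $0,\pm1$, and $\tilde{\BA}=\BA+\diag(1/N,0,0)$. Let $\BV$ consist of the first three columns of $\BPi$, so that $\BV^*\BV=\BI+O(1/N)$. Let $\BB$ be a real symmetric matrix that vanishes on $\Bu_0$ and on the range of $\BV$, and whose other eigenvalues are $2+2k/N$, $1\le k\le N-4$. Set
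\[
\BL=\mu\BPi+\BV\BA\BV^*+\BB,\qquad\tilde{\BL}=\mu\BPi+\BV\tilde{\BA}\BV^*+\BB.
\]
These matrices have zero row sums and off-diagonal entries at most $-5+4$, so they are Laplacians of simple graphs. We have $\delta=2/N$, and (b) holds with $C_\sharp=1=N\delta/2$.

Since $\BL\BV=\BV(\mu\BI+\BA\BV^*\BV)$, we have $\BQ_0\BV=\BV\BR$, where $(\BI+\BR)/2$ is the spectral projection of $\BA\BV^*\BV$ for its eigenvalue near $0$. Define $\tilde{\BR}$ likewise. The projection for a simple eigenvalue depends smoothly on the matrix, and passing from $\BA$ to $\tilde{\BA}$ moves the eigenvector $\Ba$ to $\Ba-\Bc/(2N)+O(N^{-2})$. Hence
\begin{equation}\label{eq:R}
\BR=2\Ba\Ba^*-\BI+O(1/N),\qquad\tilde{\BR}-\BR=-\frac{\Ba\Bc^*+\Bc\Ba^*}{N}+O(N^{-2}).
\end{equation}

Let $\Bf$ be the indicator of the first three vertices, let $p_m=(0,\dots,0)$ have length $m$, and put $\Bf_m=\BU[p_m]\Bf$. Inductively, $\Bf_m$ is constant on the other vertices, so $\BPi\Bf_m=\BV\Bx_m$ for a unique $\Bx_m\in\RR^3$, and $\Bf_{m+1}=\abs{\BV\BR\Bx_m}$. While $\Bx_m$ stays in a small fixed neighborhood of $\Bx_0=(1,1,1)^*$, the zero-sum vector $\BV\BR\Bx_m$ has signs $(+,+,-,\dots,-)$. Therefore
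\begin{equation}\label{eq:orbit}
\Bx_{m+1}=\BT\BR\Bx_m,\qquad\sqrt N\,\Bu_0^*\Bf_{m+1}=2\sqrt2\,\Ba^*\Bx_m+O(1/N),
\end{equation}
where $\BT=\diag(1,1,-1)+O(1/N)$ depends only on $N$. The same holds on $\tilde G$.

Up to $O(1/N)$, both $\BT\BR$ and $\BT\tilde{\BR}$ equal the swap of the first two coordinates, an isometry that fixes $\Bx_0$ and $\Ba$. Thus, for a small fixed $\eta>0$ and all $m\le\eta N$, both $\Bx_m$ and $\tilde{\Bx}_m$ equal $\Bx_0+O(m/N)$, and \eqref{eq:orbit} remains valid. By \eqref{eq:R},
\[
\Ba^*(\Bx_{m+1}-\tilde{\Bx}_{m+1})=\Ba^*(\Bx_m-\tilde{\Bx}_m)+\frac1N+O\Bigl(\frac{m+1}{N^2}\Bigr),
\]
so $\Ba^*(\Bx_m-\tilde{\Bx}_m)=m/N+O(m^2/N^2)$. If $\eta$ is small enough and $N$ is large, then \eqref{eq:orbit} and \eqref{eq:mean}, applied to the components along $\Bu_0$, give
\[
\norm{\BS[p_{m+1}]\Bf-\tilde{\BS}[p_{m+1}]\Bf}\ge\frac{\eta}{\sqrt N}\qquad\text{for }\eta N/2\le m\le\eta N.
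\]
Hence $\norm{\BS\Bf-\tilde{\BS}\Bf}^2\ge\eta^3/3$, whereas $\norm{\Bf}^2=3$. For each $N$, \eqref{eq:decay} holds on both graphs with $C_0=1$ once $M$ is large. The constant in case (b) must therefore depend on $M$.

\section{Conclusion}

The stability theorem of Zou and Lerman follows from energy preservation, the induction of Proposition \ref{prop:compare} and the identity in \eqref{eq:frob}. No perturbation theory for eigenvalues or eigenvectors is required. Like the original, Theorem \ref{thm:main} assumes Lipschitz filters and so excludes the Shannon wavelets. Proposition \ref{prop:compare} still applies to them, and reduces their stability under \eqref{eq:decay} to a bound on the linear operator $\BQ-\tilde{\BQ}$.

\begin{thebibliography}{9}

\bibitem{ZL}
D.~Zou and G.~Lerman, ``Graph convolutional neural networks via scattering,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~49, pp.~1046--1074, 2020. arXiv:1804.00099.

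\bibitem{Mal}
S.~Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.}, vol.~65, pp.~1331--1398, 2012.

\bibitem{HVG}
D.~K. Hammond, P.~Vandergheynst, and R.~Gribonval, ``Wavelets on graphs via spectral graph theory,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~30, pp.~129--150, 2011.

\bibitem{GRB}
F.~Gama, A.~Ribeiro, and J.~Bruna, ``Diffusion scattering transforms on graphs,'' in \emph{ICLR}, 2019. arXiv:1806.08829.

\bibitem{GBR}
F.~Gama, J.~Bruna, and A.~Ribeiro, ``Stability of graph scattering transforms,'' in \emph{NeurIPS}, 2019. arXiv:1906.04784.

\bibitem{PTG}
M.~Perlmutter, A.~Tong, F.~Gao, G.~Wolf, and M.~Hirn, ``Understanding graph neural networks with generalized geometric scattering transforms,'' \emph{SIAM J. Math. Data Sci.}, vol.~5, pp.~873--898, 2023.

\bibitem{KK}
C.~Koke and G.~Kutyniok, ``Graph scattering beyond wavelet shackles,'' in \emph{NeurIPS}, 2022. arXiv:2301.11456.

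\bibitem{Kit}
F.~Kittaneh, ``On Lipschitz functions of normal operators,'' \emph{Proc. Amer. Math. Soc.}, vol.~94, pp.~416--418, 1985.

\bibitem{Get}
M.~Getter, ``Universal admissibility for scattering transforms,'' arXiv:2608.18064, 2026.

\end{thebibliography}

\end{document}
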